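\documentclass{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\bar F}
\newcommand{\hl}{\hat\ell}
\newcommand{\hL}{\hat L}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Gam}{Gam}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem*{mainlemma}{Main Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Best-of-Both-Worlds Regret for Bandit Problems\\ with Symmetric Heavy-Tailed Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

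\begin{document}
\maketitle

\begin{abstract}
We study Follow-the-Perturbed-Leader for $K$-armed bandits when the perturbations are heavy-tailed on both sides, as for a Gaussian whose precision is drawn from a gamma distribution. We show that symmetric perturbations of tail index two give regret $\mathcal O(\sqrt{KT})$ against an adversary and $\mathcal O(\sum_{i:\Delta_i>0}\log T/\Delta_i)$ in stochastic environments. This was open for $K\geq3$. We also determine the stochastic regret exponent for every other tail index, which shows that index two is necessary. Finally, we prove that the self-bounding inequality behind earlier guarantees is false for this algorithm.
\end{abstract}

\section{Introduction}
We consider a learner who repeatedly picks one of $K$ arms and sees only the loss of that arm. If an adversary chooses the losses, the best possible regret after $T$ rounds is of order $\sqrt{KT}$ \citep{auer}. If the losses are drawn independently from a fixed distribution, regret of order $\log T$ is attainable \citep{lai}. An algorithm that attains both rates without being told which case it faces has a \emph{best-of-both-worlds} guarantee \citep{bubeck}.

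The best-known algorithm of this kind, Tsallis-INF \citep{zimmert}, solves a regularized optimization problem in each round. A second approach is \emph{Follow-the-Perturbed-Leader} (FTPL), which adds independent noise to the estimated losses and plays the arm that looks best \citep{kalai}. Its performance depends on the law of the noise. A natural choice comes from Thompson sampling with unknown variances \citep{honda14}: draw a precision from a gamma distribution, then draw a Gaussian with that precision. This \emph{normal-gamma} noise has a Student law, which is symmetric and has polynomial tails.

Existing guarantees for general $K$ exclude symmetric noise. \citet{lee25} proved a best-of-both-worlds bound for symmetric noise of tail index two when $K=2$. For $K\geq3$ they showed that the key condition of the standard analysis fails, and they left open whether the guarantee itself survives. The difficulty is that a large negative perturbation can remove the leader from the competition. The choice is then very sensitive to near-ties among the other arms, however far behind those arms are.

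Our main contribution is a positive answer for every $K$. We compare the learner with a \emph{shadow} algorithm that receives the same loss estimates but is never played. The shadow is stable, and its probabilities agree with the learner's up to constant factors. A second family of shadows handles general tails. In particular, if the right tail of the noise $r$ is at least of order $x^{-2}$, then the stochastic regret with a unique optimal arm has exact order $\E\min\{r^2,T\}$, whatever the left tail is.

\subsection{Related Work}
\citet{abernethy} analyzed bandit FTPL through a smoothed potential and the hazard rate of the noise, and \citet{kim} conjectured that Fr\'echet-type tails give the minimax rate. \citet{honda23} proved the first best-of-both-worlds bound for FTPL, using the Fr\'echet law of shape two. \citet{lee24} extended it to a class of Fr\'echet-type laws on a half-line, with the Student law covered in a truncated form. We use the stability and penalty decomposition of these papers, and their idea of bounding stability by the rank of an arm and by its distance to the leader. In contrast to them, we allow two heavy tails and impose no monotonicity condition on the density.

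The closest work is that of \citet{lee25}. Besides the two-armed result, they treat general $K$ when the left tail is substantially lighter than the right tail. Our bounds allow the two tails to be equally heavy, and we show that a smaller left tail index gives polynomial regret. Our counterexample to self-bounding holds the learner near the tied configuration that they identified.

For one-sided noise of index other than two, \citet{lee24} gave polynomial upper bounds on the stochastic regret. We obtain the same exponents for two-sided noise and prove that they are sharp. These statements concern the usual learning rate $1/\sqrt t$; data-dependent rates are studied by \citet{lee26}.

The self-bounding technique for bandits is due to \citet{wei} and \citet{zimmert}. \citet{ito} and \citet{jin} extended it to several optimal arms for regularized algorithms, and \citet{dann} analyzed algorithms whose feedback is importance-weighted by another procedure. In our work self-bounding is applied only to the shadows, since the required inequality does not hold for the learner.

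\subsection{Organization}
Section~\ref{sec:problem} defines the model and the algorithm. Section~\ref{sec:main} states the results and the main lemma. In Section~\ref{sec:bounds} we bound the arm probabilities and their sensitivity, and in Section~\ref{sec:regret} we use these bounds to prove the main result. Section~\ref{sec:tails} treats general tails, and Section~\ref{sec:fail} gives the counterexample to self-bounding. Section~\ref{sec:discussion} closes with the remaining questions.

\section{Problem Formulation}\label{sec:problem}
\subsection{Adversarial and Stochastic Bandits}
Let $K\geq2$ and $[K]\coloneqq\{1,\dots,K\}$. In round $t$ the environment draws a loss vector $\ell_t\in[0,1]^K$, whose law may depend on all earlier rounds. Using fresh randomness, the learner picks $A_t\in[K]$ and observes $\ell_{t,A_t}$. We write $\E_t$ for expectation given the earlier rounds, $N_i(T)$ for the number of plays of arm $i$ up to time $T$, and
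\[
\Regret(T)\coloneqq\max_{i\in[K]}\E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i}).
\]
The environment is \emph{stochastic} if the vectors $\ell_t$ are iid. In that case we put $\Delta_i\coloneqq\E\ell_{1,i}-\min_j\E\ell_{1,j}$, so that $\Regret(T)=\sum_i\Delta_i\E N_i(T)$. The smallest positive gap is denoted by $\Delta_{\min}$.

\subsection{Follow-the-Perturbed-Leader}
Let $F$ be a continuous distribution function with $\Fb(x)\coloneqq1-F(x)>0$ for all $x$. A shift of the noise does not change the algorithm, so we always assume $F(0)=1/2$. The symbols $r,r',r_1,\dots,r_K$ denote independent draws from $F$. For $\lambda\in\R^K$ put
\[
\phi_i(\lambda)\coloneqq\Pr\bigl(r_i-\lambda_i>r_j-\lambda_j\text{ for all }j\neq i\bigr).
\]

\begin{algorithm}[H]
\caption{FTPL with noise law $F$}\label{alg}
\begin{algorithmic}
\State $\hL_1\gets0\in\R^K$
\For{$t=1,2,\dots$}
\State Draw $r_1,\dots,r_K\sim F$, play $A_t=\argmin_i\,(\hL_{t,i}-\sqrt t\,r_i)$ and observe $\ell_{t,A_t}$
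\State Redraw the noise until $A_t$ is the minimizer again; let $G_t\geq1$ be the number of redraws
\State $\hl_t\gets G_t\,\ell_{t,A_t}\,e_{A_t}$ and $\hL_{t+1}\gets\hL_t+\hl_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent Here $e_i$ is the $i$th unit vector. A constant factor in the learning rate can be absorbed into $F$. Arm $i$ is played with probability
\[
w_{t,i}\coloneqq\phi_i(\lambda_t),\qquad\text{where}\quad\lambda_{t,i}\coloneqq\frac{\hL_{t,i}-\min_j\hL_{t,j}}{\sqrt t}.
\]
We call $i$ a \emph{leader} if $\lambda_{t,i}=0$. The redrawing step is the geometric resampling of \citet{neu}. All our results also hold with the exact weight $G_t=1/w_{t,A_t}$. In both cases Lemma~\ref{lem:geo} gives
\begin{equation}\label{eq:moments}
\E_t\hl_t=\E_t\ell_t,\qquad\E_t\hl_{t,i}^{\,k}\leq k!\,w_{t,i}^{1-k}\quad(k=1,2,\dots).
\end{equation}

\subsection{Admissible and Normal-Gamma Perturbations}
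Put $x_+\coloneqq\max\{x,0\}$ and $h(x)\coloneqq1/(1+x_+)$.

\begin{definition}\label{def:adm}
The law $F$ is \emph{admissible} with constants $a,b>0$ if it has a density $f\leq b\,h^3$ on $\R$ and
\[
\Fb(x)\geq a\,h(x)^2,\qquad F(-x)\leq b\,h(x)^2\qquad(x\geq0).
\]
\end{definition}

We write $u\lesssim v$ if $u$ is at most a constant times $v$, and $u\asymp v$ if $u\lesssim v\lesssim u$. Unless stated otherwise, the constant depends only on $a$ and $b$. An admissible law has a finite mean and satisfies $\Fb\asymp h^2$ on $\R$.

The \emph{normal-gamma perturbation} with $\nu>0$ degrees of freedom is generated by
\[
\tau\sim\Gam(\nu/2,\nu/2),\qquad r\mid\tau\sim\mathcal N(0,1/\tau),
\]
where the gamma law is given by shape and rate. Its density is proportional to $(1+x^2/\nu)^{-(\nu+1)/2}$. Integrating the Gaussian tail bound over the precision, as in \citet{lindenberg}, gives
\[
F(-x)=\Fb(x)\leq\tfrac12\E e^{-\tau x^2/2}=\tfrac12(1+x^2/\nu)^{-\nu/2}\qquad(x\geq0).
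\]
For $\nu=2$ the density is $(2+x^2)^{-3/2}$, and the law is admissible with $a=1/6$ and $b=3$. The symmetric Pareto law of shape two is also admissible. So are the one-sided Fr\'echet and Pareto laws of shape two, after centering at the median.

\section{Main Result}\label{sec:main}
Our main result is a best-of-both-worlds bound for every admissible law and every number of arms.

\begin{thm}[Regret Bound]\label{thm:main}
Let $F$ be admissible and $T\geq2$.
\begin{enumerate}[(i)]
\item In every environment, $\Regret(T)\lesssim\sqrt{KT}$.
\item Suppose that there are an arm $*$, numbers $\Delta_i>0$ for $i\neq*$, and predictable $c_t\geq0$ with
\[
\E_t[\ell_{t,i}-\ell_{t,*}]\geq\Delta_i-c_t\quad(i\neq*),\qquad\E\sum_{t=1}^Tc_t\leq C.
\]
Then
\[
\max\Bigl\{\Regret(T),\ \sum_{i\neq*}\Delta_i\E N_i(T)\Bigr\}\lesssim\sum_{i\neq*}\frac{\log T}{\Delta_i}+C.
\]
\end{enumerate}
\end{thm}

With $C=0$, part (ii) covers stochastic environments with a unique optimal arm. With $C>0$ it covers their corrupted versions. The next result allows several optimal arms and needs no density.

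\begin{thm}[General Tails]\label{thm:tails}
In (i) and (ii) assume that $\Fb(x)\geq a(1+x)^{-\alpha}$ for $x\geq0$, where $\alpha\geq2$. The implied constants there depend only on $a$ and $\alpha$.
\begin{enumerate}[(i)]
\item In every stochastic environment, each arm with $\Delta_i>0$ satisfies
\[
\E N_i(T)\lesssim\E\min\bigl\{T,\,|r|^{2\alpha-2}/\Delta_i^2\bigr\}+C_0,
\]
where $C_0<\infty$ depends on $F$, $a$, $\alpha$, $K$ and the gaps, but not on $T$.
\item If in addition the optimal arm is unique, then $\Regret(T)\gtrsim\Delta_{\min}\,\E\min\{r^2,T\}$.
\item Suppose that $\Pr(|r|>x)=\mathcal O(x^{-\nu})$ for some $\nu>2$. With two arms of constant losses $1/2$ and $1$,
\[
\Regret(T)\geq T^{\frac{\nu-2}{2\nu-2}-o(1)}.
\]
\end{enumerate}
\end{thm}

For admissible laws, part (i) gives $\Regret(T)\lesssim\sum_{\Delta_i>0}\log(1+T\Delta_i^2)/\Delta_i+KC_0$ with any number of optimal arms. More generally, the identity $\E\min\{X,T\}=\int_0^T\Pr(X>u)\,du$ for $X\geq0$ turns the theorem into the following classification.

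\begin{coro}\label{cor}
Consider a fixed stochastic environment with a unique optimal arm, and let $T\to\infty$.
\begin{enumerate}[(i)]
\item If $\Fb(x)=\Omega(x^{-2})$, then $\Regret(T)=\Theta(\E\min\{r^2,T\})$. In particular, a right tail of order $x^{-2}$ and a left tail of order $x^{-\beta}$ give regret $\Theta(\log T)$ if $\beta\geq2$ and $\Theta(T^{1-\beta/2})$ if $\beta<2$.
\item If $\Fb(x)$ and $\Pr(|r|>x)$ are both $\Theta(x^{-\nu})$, then
\[
\Regret(T)=\begin{cases}\Theta(T^{1-\nu/2}),&0<\nu<2,\\ \Theta(\log T),&\nu=2,\\ \mathcal O\bigl(T^{(\nu-2)/(2\nu-2)}\bigr),&\nu>2,\end{cases}
\]
and the last exponent is attained in some environment.
\end{enumerate}
\end{coro}

Thus normal-gamma FTPL has the best-of-both-worlds guarantee if and only if $\nu=2$.

The usual route to such a guarantee is the \emph{self-bounding inequality}
\begin{equation}\label{eq:sb}
\E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,*})\lesssim\sum_{t=1}^T\sum_{i\neq*}\sqrt{\E w_{t,i}/t}+K\log T.
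\end{equation}
No refinement of the standard analysis can give \eqref{eq:sb} for our algorithm, because it is false.

\begin{thm}[Failure of Self-Bounding]\label{thm:fail}
Let $K=3$ and use normal-gamma noise with $\nu=2$. For every large $T$ there is an adaptive environment in which
\[
\E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,1})\gtrsim\sqrt T\qquad\text{while}\qquad\sum_{t=1}^T\sum_{i\neq1}\sqrt{\E w_{t,i}/t}\lesssim T^{2/5}.
\]
\end{thm}

\subsection{Statement of the Main Lemma}
We derive Theorem~\ref{thm:main}(ii) from an inequality for a different sequence of probabilities.

\begin{definition}
The \emph{shadow law} $F^\circ$ equals $F$ on $[0,\infty)$ and has density $1/2$ on $[-1,0]$. Let $\phi^\circ$ be the map $\phi$ for this law. The \emph{shadow probabilities} are $p_t\coloneqq\phi^\circ(\lambda_t)$, where $\lambda_t$ is generated by Algorithm~\ref{alg} with the original law $F$.
\end{definition}

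If $F$ is admissible, then so is $F^\circ$, with $b$ replaced by $\max\{b,2\}$.

\begin{mainlemma}[Shadow Regret]
Let $F$ be admissible. Then $p_{t,i}\asymp w_{t,i}$ for all $t$ and $i$. Moreover, in every environment and for every arm $*$,
\[
\E\sum_{t=1}^T\langle p_t-e_*,\ell_t\rangle\lesssim\E\sum_{t=1}^T\sum_{i\neq*}\sqrt{p_{t,i}/t}.
\]
\end{mainlemma}

The two directions of the comparison have different roles. The bound $w\gtrsim p$ says that the learner explores enough for the shadow to learn. The bound $w\lesssim p$ transfers the regret of the shadow to the learner, provided that all terms in the regret are nonnegative. In a stochastic environment they are.

\section{Distributions and Bounds}\label{sec:bounds}
In this section $F$ is admissible and $\lambda\in\R^K$ is fixed with $\min_j\lambda_j=0$. Put
\[
M_i\coloneqq\max_{j\neq i}(r_j-\lambda_j),\qquad Y_i\coloneqq\lambda_i+M_i,
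\]
so that $\phi_i(\lambda+se_i)=\E\Fb(Y_i+s)$ for every $s$. Let $\xi\in[1,\sqrt K]$ solve $\sum_j(\lambda_j+\xi)^{-2}=1$, and put $q_j\coloneqq(\lambda_j+\xi)^{-2}$. These are the weights of Tsallis-INF, which serve here as a reference scale.

We first show that changing the left half of the noise law changes the probabilities by at most a constant factor.

\begin{lemma}\label{lem:compare}
For every $i$ we have $\phi_i(\lambda)\asymp\phi_i^\circ(\lambda)$ and $q_i\lesssim\phi_i(\lambda)\lesssim h(\lambda_i)^2$.
\end{lemma}
\begin{proof}
Put $\psi_i\coloneqq\E\Fb(\lambda_i+(M_i)_+)$. Since $\Pr(M_i\leq z)=\prod_{j\neq i}F(z+\lambda_j)$, the number $\psi_i$ depends only on the values of $F$ on $[0,\infty)$. It is therefore the same for $F$ and $F^\circ$, and the first claim follows once we show $\phi_i\asymp\psi_i$ for every admissible law. We have
\[
\Fb(\lambda_i)\Pr(M_i\leq0)\leq\psi_i\leq\phi_i\leq\psi_i+\E[\Fb(\lambda_i+M_i);M_i\leq0].
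\]
If $\lambda_i=0$, the last expectation is at most $\Pr(M_i\leq0)\leq2\psi_i$. Otherwise $\lambda_k=0$ for some $k\neq i$. Comparing the $k$th factors of the two products gives
\[
\Pr(M_i\leq-\lambda_i/2)\leq2F(-\lambda_i/2)\Pr(M_i\leq0).
\]
The expectation is then at most
\[
\bigl(\Fb(\lambda_i/2)+2F(-\lambda_i/2)\bigr)\Pr(M_i\leq0)\lesssim h(\lambda_i)^2\Pr(M_i\leq0)\lesssim\psi_i.
\]
Hence $\phi_i\asymp\psi_i\leq\Fb(\lambda_i)\lesssim h(\lambda_i)^2$. Finally, $F\geq e^{-2\Fb}$ on $[0,\infty)$ and $\Fb(\lambda_j+\xi)\asymp q_j$, so
\[
\phi_i\geq\Fb(\lambda_i+\xi)\prod_{j\neq i}F(\lambda_j+\xi)\geq\Fb(\lambda_i+\xi)\exp\Bigl(-2\sum_j\Fb(\lambda_j+\xi)\Bigr)\gtrsim q_i.\qedhere
\]
\end{proof}

Next we bound the sensitivity of an arm in terms of $n_i\coloneqq\#\{j\neq i:\lambda_j\leq\lambda_i\}$.

\begin{lemma}\label{lem:rank}
For every $i$ we have $\E h(Y_i)^3\lesssim(1+n_i)^{-1/2}\,\E h(Y_i)^2$.
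\end{lemma}
\begin{proof}
Write $Y=Y_i$, $n=n_i$ and $s=\sqrt n$. Since $h\leq1$, we may assume $n\geq2$. On $\{Y>s\}$ we have $h(Y)^3\leq h(Y)^2/s$, so it remains to bound $\E[h(Y)^3;Y\leq s]$. Put $d_j\coloneqq\lambda_i-\lambda_j$ and
\[
H(y)\coloneqq\Pr(Y\leq y)=\prod_{j\neq i}F(y-d_j).
\]
For every $y$ we have
\begin{equation}\label{eq:hlow}
\E h(Y)^2\geq h(y)^2H(y).
\end{equation}
Since $\Fb\asymp h^2$, there is $\kappa\geq2$, depending only on $a$ and $b$, with $\Fb(\kappa x)\leq\Fb(x)/2$ for all $x\geq1$. Exactly $n$ indices $j\neq i$ have $d_j\geq0$. We distinguish two cases.

\begin{description}
\item[(At least $n/2$ of them have $d_j\leq\kappa s$)] For such $j$ and $0\leq y\leq s$,
\[
\frac{F(y-d_j)}{F(2\kappa s-d_j)}\leq\frac{F(y)}{F(\kappa s)}\leq1-\bigl(\Fb(y)-\Fb(\kappa s)\bigr)\leq1-\frac{\Fb(y)}2.
\]
The other factors of $H$ are nondecreasing, so $H(y)\leq H(2\kappa s)e^{-anh(y)^2/4}$. Substituting $v=h(y)$, we obtain
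\begin{align*}
\E[h(Y)^3;Y\leq s]&=h(s)^3H(s)+\int_0^s3h(y)^4H(y)\,dy\\
&\leq H(2\kappa s)\Bigl(n^{-3/2}+\int_0^\infty3v^2e^{-anv^2/4}\,dv\Bigr)\lesssim n^{-3/2}H(2\kappa s).
\end{align*}
By \eqref{eq:hlow} with $y=2\kappa s$, this is $\lesssim n^{-1/2}\E h(Y)^2$.

\item[(More than $n/2$ of them have $d_j>\kappa s$)] There are then at least two such indices. Let $k$ maximize $d_k$, and let $l$ be another one. The factors of $H(d_k)$ indexed by $k$ and $l$ are at least $1/2$. Since $d_k,d_l>2s$, it follows that
\[
\E[h(Y)^3;Y\leq s]\leq H(s)\leq4F(-d_k/2)F(-s)H(d_k)\lesssim\frac{h(d_k)^2H(d_k)}n.
\]
By \eqref{eq:hlow} with $y=d_k$, this is $\lesssim n^{-1}\E h(Y)^2$.
\end{description}
Both cases give the required bound.
\end{proof}

Define
\[
\rho_i\coloneqq(1+n_i)^{-1/2},\qquad\rho_i^\circ\coloneqq\min\{\rho_i,h(\lambda_i)\}.
\]
The second quantity is smaller for distant arms, and it is available only to the shadow.

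\begin{lemma}\label{lem:stab}
For all $s\geq0$ and $i\in[K]$,
\[
\phi_i(\lambda)-\phi_i(\lambda+se_i)\lesssim s\rho_i\phi_i(\lambda),\qquad
\phi^\circ_i(\lambda)-\phi^\circ_i(\lambda+se_i)\lesssim s\rho^\circ_i\phi^\circ_i(\lambda).
\]
Moreover, $\sum_i\rho_i\leq2\sqrt K$ and $\sum_i\rho_i^\circ\leq6\sum_i\sqrt{q_i}$.
\end{lemma}
\begin{proof}
The density bound gives $\E[\Fb(Y_i)-\Fb(Y_i+s)]\leq bs\,\E h(Y_i)^3$, and $\phi_i(\lambda)\asymp\E h(Y_i)^2$. Lemma~\ref{lem:rank} therefore gives the factor $\rho_i$ for both laws. Under $F^\circ$ the noise is at least $-1$, so $Y_i\geq\lambda_i-1$ whenever $\lambda_i>0$. Hence $h(Y_i)\leq2h(\lambda_i)$, which is also true when $\lambda_i=0$. This gives the factor $\rho_i^\circ$.

The arm with the $k$th smallest coordinate has $\rho_i\leq k^{-1/2}$, so $\sum_i\rho_i\leq2\sqrt K$. If $\lambda_i\geq\xi$, then $h(\lambda_i)\leq2\sqrt{q_i}$. The remaining arms have $q_i>1/(4\xi^2)$, so there are at most $4\xi^2$ of them, and their values $\rho_i$ sum to at most $4\xi$. Finally $\xi=\sum_i\xi q_i\leq\sum_i\sqrt{q_i}$.
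\end{proof}

\section{Regret Analysis}\label{sec:regret}
We first write down a regret identity that holds for any admissible law. Applied to $F^\circ$ it gives the Main Lemma, and applied to $F$ it gives the adversarial bound.

\subsection{The Regret Identity}
Fix an arm $*$ and an admissible law, which need not be the one that generates $\hL_t$. In this subsection $\tilde r_1,\dots,\tilde r_K$ are fresh draws from this law, $\tilde\E$ averages over them only, and $\tilde\phi$ is the associated map. Put
\[
P_t(L)\coloneqq\tilde\E\max_j\bigl\{\sqrt t\,(\tilde r_j-\tilde r_*)-(L_j-L_*)\bigr\}\geq0.
\]
The \emph{stability} and \emph{penalty} terms are
\[
B_t\coloneqq\sum_i\int_0^{\hl_{t,i}}\bigl(\tilde\phi_i(\lambda_t)-\tilde\phi_i(\lambda_t+ue_i/\sqrt t)\bigr)du\geq0,\qquad\Pi_t\coloneqq P_t(\hL_t)-P_{t-1}(\hL_t).
\]

\begin{lemma}\label{lem:id}
Let $I$ be the maximizer of $\tilde r_j-\lambda_{t,j}$. Then $0\leq\Pi_t\leq\tilde\E[\tilde r_I-\tilde r_*]/\sqrt t$, and
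\[
\E\sum_{t=1}^T\langle\tilde\phi(\lambda_t)-e_*,\ell_t\rangle=\E\sum_{t=1}^T(B_t+\Pi_t)-\E P_T(\hL_{T+1}).
\]
\end{lemma}
\begin{proof}
For $t\geq1$ the gradient of $P_t$ at $L$ is $e_*-\tilde\phi(L/\sqrt t)$. Since $\hl_t$ has at most one nonzero coordinate,
\[
P_t(\hL_{t+1})-P_{t-1}(\hL_t)=\Pi_t+B_t-\langle\tilde\phi(\lambda_t)-e_*,\hl_t\rangle.
\]
We sum over $t$, use $P_0(0)=0$ and take expectations with \eqref{eq:moments}. This proves the identity.

As a function of the scale $\sqrt t$, the potential is convex. By Jensen's inequality it is smallest at scale zero. It is thus nondecreasing, and $\Pi_t\geq0$. Inserting the index $I$ in the maximum that defines $P_{t-1}(\hL_t)$ gives $\Pi_t\leq(\sqrt t-\sqrt{t-1})\,\tilde\E[\tilde r_I-\tilde r_*]$, and $\sqrt t-\sqrt{t-1}\leq1/\sqrt t$.
\end{proof}

To bound the penalty we will use the following consequence of the right tail bound:
\begin{equation}\label{eq:weak}
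\tilde\E[(\tilde r_i)_+;I=i]\leq\int_0^\infty\min\bigl\{\tilde\phi_i(\lambda_t),\Pr(\tilde r_i>x)\bigr\}dx\lesssim\sqrt{\tilde\phi_i(\lambda_t)}.
\end{equation}

\subsection{Proof of the Main Lemma}
\begin{proof}
The comparison $p_t\asymp w_t$ is Lemma~\ref{lem:compare}. We apply Lemma~\ref{lem:id} to $F^\circ$, fix $t$, and drop it from $p$, $w$, $\lambda$ and $\hl$. It suffices to bound $\Pi_t$ and $\E_tB_t$ by a constant times $\sum_{i\neq*}\sqrt{p_i/t}$.

Since $\tilde r_*\geq-1$, \eqref{eq:weak} gives
\[
\sqrt t\,\Pi_t\leq\sum_{i\neq*}\tilde\E[\tilde r_i+1;I=i]\lesssim\sum_{i\neq*}\sqrt{p_i}.
\]
By Lemma~\ref{lem:stab} and \eqref{eq:moments}, the $i$th summand of $B_t$ has conditional mean
\begin{equation}\label{eq:summand}
\lesssim\frac{\rho_i^\circ\,p_i\,\E_t\hl_i^{\,2}}{\sqrt t}\leq\frac{2\rho_i^\circ\,p_i}{w_i\sqrt t}\lesssim\frac{\rho_i^\circ}{\sqrt t}.
\end{equation}
Since $q_i\lesssim p_i$, it is enough to show $\sqrt t\,\E_tB_t\lesssim\sum_{i\neq*}\sqrt{q_i}$.

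\begin{description}
\item[(Case $q_*\leq1/2$)] Here $\sqrt{q_*}\leq\sqrt{1-q_*}\leq\sum_{i\neq*}\sqrt{q_i}$. Lemma~\ref{lem:stab} gives $\sum_i\rho_i^\circ\leq12\sum_{i\neq*}\sqrt{q_i}$, and we sum \eqref{eq:summand}.

\item[(Case $q_*>1/2$)] Here $\lambda_*=0$ and $\xi<\sqrt2$, so $\rho_i^\circ\leq h(\lambda_i)\leq\sqrt{2q_i}$. Thus \eqref{eq:summand} handles all $i\neq*$.

If arm $*$ wins at $\lambda$ but not at $\lambda+se_*$, then $\tilde r_i\in[\tilde r_*+\lambda_i-s,\tilde r_*+\lambda_i]$ for some $i\neq*$. We have $\tilde r_*\geq-1$, and $h(x-u)\leq(1+u)h(x)$ for $u\geq0$. Therefore
\[
\phi^\circ_*(\lambda)-\phi^\circ_*(\lambda+se_*)\lesssim s\sum_{i\neq*}h(\lambda_i-s-1)^3\leq s(2+s)^3\sum_{i\neq*}h(\lambda_i)^3.
\]
The summand of $B_t$ indexed by $*$ is thus $\lesssim t^{-1/2}\,\hl_*^{\,2}(2+\hl_*)^3\sum_{i\neq*}\sqrt{q_i}$. Since $w_*\gtrsim q_*>1/2$, \eqref{eq:moments} gives $\E_t[\hl_*^{\,2}(2+\hl_*)^3]\lesssim1$.
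\end{description}
This proves the lemma.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We apply Lemma~\ref{lem:id} to $F$ and an arbitrary arm $*$. Lemma~\ref{lem:stab} and \eqref{eq:moments} give $\E_tB_t\lesssim\sum_i\rho_i/\sqrt t\lesssim\sqrt{K/t}$. By \eqref{eq:weak},
\[
\sqrt t\,\Pi_t\lesssim\sum_i\sqrt{w_{t,i}}+\E|r|\lesssim\sqrt K.
\]
Summing over $t$ proves the claim.

(ii) For $i\neq*$ put $g_{t,i}\coloneqq\E_t[\ell_{t,i}-\ell_{t,*}]+c_t\geq\Delta_i$, and let
\[
S\coloneqq\E\sum_{t=1}^T\sum_{i\neq*}p_{t,i}\,g_{t,i}\leq T+C.
\]
Let $\kappa$ be the constant in the inequality of the Main Lemma. Since $\kappa\sqrt{p/t}\leq\Delta p/2+\kappa^2/(2\Delta t)$,
\[
S\leq C+\kappa\,\E\sum_{t=1}^T\sum_{i\neq*}\sqrt{p_{t,i}/t}\leq C+\frac S2+\frac{\kappa^2}2\sum_{i\neq*}\frac{1+\log T}{\Delta_i}.
\]
Hence $S\lesssim C+\sum_{i\neq*}\log T/\Delta_i$. All $g_{t,i}$ are positive and $w_t\lesssim p_t$, so
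\[
\E\sum_{t=1}^T\sum_{i\neq*}w_{t,i}\,g_{t,i}\lesssim S.
\]
The left side bounds both $\sum_{i\neq*}\Delta_i\E N_i(T)$ and the regret against arm $*$. The regret against any other arm exceeds that against $*$ by at most $C$.
\end{proof}

\section{Regret under General Tails}\label{sec:tails}
With a general left tail, the bound $w\lesssim p$ is lost. We instead count the rounds that a suboptimal arm spends within distance $x$ of the leader. For each $x$ we use exponential weights as the shadow. Until the proof of part (iii), we assume a stochastic environment and $\Fb(x)\geq a(1+x)^{-\alpha}$ for $x\geq0$. Implied constants depend only on $a$ and $\alpha$.

\subsection{Expected Occupation Counts}
\begin{lemma}\label{lem:occ}
There is $C_0<\infty$, independent of $x$, such that for all $x\geq0$ and all $i$ with $\Delta_i>0$,
\[
O_i(x)\coloneqq\E\,\#\{t\geq1:\lambda_{t,i}\leq x\}\lesssim\frac{x^{2\alpha-2}}{\Delta_i^2}+C_0.
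\]
\end{lemma}
\begin{proof}
Choose $x_0\geq0$ with $F(x_0)\geq1-1/K$, and put $x_1\coloneqq\max\{2K,1+x_0\}$. Since $O_i$ is nondecreasing, it suffices to treat $x\geq x_1$. For every arm $j$ we then have
\begin{equation}\label{eq:wlow}
w_{t,j}\geq\Fb(\lambda_{t,j}+x_0)F(x_0)^{K-1}\gtrsim(\lambda_{t,j}+x)^{-\alpha}.
\end{equation}

Let $U$ be the set of optimal arms and let $S$ be a nonempty set of suboptimal arms. Write $L_*\coloneqq\min_{j\in U}L_j$. In round $t$, the index $*$ refers to an arm of $U$ that attains this minimum for $\hL_t$. With $\sigma_t\coloneqq x\sqrt t$ and $\Ent(\pi)\coloneqq-\sum_j\pi_j\log\pi_j$, define
\[
Q_t(L)\coloneqq\max_\pi\Bigl\{\sum_{i\in S}\pi_i(L_*-L_i)+\sigma_t\Ent(\pi)\Bigr\}\geq0,
\]
where $\pi$ ranges over probability vectors on $S\cup\{*\}$. For $t\geq1$ this equals $L_*+\sigma_t\log\sum_{j\in S\cup\{*\}}e^{-L_j/\sigma_t}$, and the maximizer at $\hL_t$ is $\pi_{t,j}\propto e^{-\lambda_{t,j}/x}$. Put $m_t\coloneqq\sum_{i\in S}\pi_{t,i}^{2/3}$. Since $-\pi_*\log\pi_*\leq1-\pi_*$, we have $\Ent(\pi_t)\lesssim m_t$, and so
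\begin{equation}\label{eq:qtime}
Q_t(\hL_t)-Q_{t-1}(\hL_t)\leq(\sigma_t-\sigma_{t-1})\Ent(\pi_t)\lesssim xm_t/\sqrt t.
\end{equation}
The potential is nondecreasing in $L_*$, which grows by at most $\hl_{t,*}$ in round $t$. With the function $\mathcal R$ of Lemma~\ref{lem:soft}, this gives
\begin{equation}\label{eq:qstep}
Q_t(\hL_{t+1})-Q_t(\hL_t)\leq\sum_{i\in S}\pi_{t,i}(\hl_{t,*}-\hl_{t,i})+\sum_{j\in S\cup\{*\}}\sigma_t\mathcal R(\pi_{t,j},\hl_{t,j}/\sigma_t).
\end{equation}
The first sum has conditional mean $-\sum_{i\in S}\Delta_i\pi_{t,i}$. The second has conditional mean at most $1$, because $\mathcal R(\pi,y)\leq\pi y$.

Call round $t$ \emph{regular} if $S\cup U$ contains a leader. In a regular round we have a better bound on the second sum. Indeed $\pi_{t,j}\leq e^{-\lambda_{t,j}/x}$ in such a round. By $\mathcal R(\pi,y)\leq\pi y^2/2$, \eqref{eq:moments} and \eqref{eq:wlow}, the $j$th term has conditional mean at most
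\[
\frac{\pi_{t,j}}{\sigma_tw_{t,j}}\lesssim\frac{x^{\alpha-1}}{\sqrt t}\,\pi_{t,j}\Bigl(1+\log\frac1{\pi_{t,j}}\Bigr)^\alpha\lesssim\frac{x^{\alpha-1}}{\sqrt t}\,\pi_{t,j}^{2/3}.
\]
If $\pi_{t,*}\leq1/2$, then $\pi_{t,*}^{2/3}\leq m_t$. If $\pi_{t,*}>1/2$, then $*$ is a leader and $w_{t,*}\geq1/K$. In that case we use the third bound of Lemma~\ref{lem:soft}. By \eqref{eq:moments} and $x\geq2K$, the term indexed by $*$ has conditional mean at most
\[
\sigma_t(1-\pi_{t,*})\sum_{k\geq2}\frac{K^{k-1}}{\sigma_t^k}\leq\frac{2K(1-\pi_{t,*})}{\sigma_t}\leq\frac{m_t}{\sqrt t}.
\]
So in every regular round the second sum has conditional mean $\lesssim x^{\alpha-1}m_t/\sqrt t$.

Let $N_S$ be the expected total number of irregular rounds. We sum \eqref{eq:qtime} and \eqref{eq:qstep}, using $Q_0(0)=0$, $Q_T\geq0$ and $x\leq x^{\alpha-1}$. For some $\kappa\geq1$ depending only on $a$ and $\alpha$,
\[
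\E\sum_{t=1}^T\sum_{i\in S}\Delta_i\pi_{t,i}\leq N_S+\kappa x^{\alpha-1}\,\E\sum_{t=1}^T\sum_{i\in S}\frac{\pi_{t,i}^{2/3}}{\sqrt t}.
\]
We subtract half of the left side, apply Lemma~\ref{lem:sum} and let $T\to\infty$. Since $\lambda_{t,i}\leq x$ implies $\pi_{t,i}\geq e^{-1}/(|S|+1)$, we obtain
\begin{equation}\label{eq:occ}
\frac1{|S|+1}\sum_{i\in S}\Delta_iO_i(x)\lesssim N_S+x^{2\alpha-2}\sum_{i\in S}\frac1{\Delta_i}.
\end{equation}

We use \eqref{eq:occ} twice. First take $S=[K]\setminus U$ and $x=x_1$. Every round is regular, so $N_S=0$ and $N_0\coloneqq\sum_{j\notin U}O_j(0)$ is finite. Then take $S=\{i\}$. Every irregular round has a suboptimal leader, so $N_S\leq N_0$. Thus $O_i(x)\lesssim x^{2\alpha-2}/\Delta_i^2+N_0/\Delta_i$ for all $x\geq x_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tails}}
\begin{proof}[Proof of (i)]
An arm with $\lambda_{t,i}>0$ must overtake a leader to be played. Hence $w_{t,i}\leq\Pr(|r-r'|\geq\lambda_{t,i}\mid\lambda_t)$, where $r,r'$ are independent of the run. This is also true when $\lambda_{t,i}=0$. By Fubini's theorem and Lemma~\ref{lem:occ},
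\[
\E N_i(T)\leq\E\min\{T,O_i(|r-r'|)\}\lesssim\E\min\bigl\{T,|r-r'|^{2\alpha-2}/\Delta_i^2\bigr\}+C_0.
\]
The claim follows from $|r-r'|^{2\alpha-2}\lesssim|r|^{2\alpha-2}+|r'|^{2\alpha-2}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $*$ be the optimal arm and fix $i\neq*$. Since $\E\hL_{t,i}\leq t$, we have $\hL_{t,i}\leq2t$ with probability at least $1/2$. On this event, $\hL_{t,*}\geq0$ and $F(0)=1/2$ give
\[
1-w_{t,*}\geq\Pr(r-r'>2\sqrt t)\geq\tfrac14\Pr(r^2>4t).
\]
Therefore $\Regret(T)\geq\frac18\Delta_{\min}\sum_{t=1}^T\Pr(r^2>4t)$. To conclude, note that
\[
\E\min\{r^2,T\}\leq4+4\sum_{t=1}^T\Pr(r^2>4t)\qquad\text{and}\qquad\Pr(r^2>4)\geq a3^{-\alpha}.\qedhere
\]
\end{proof}

For lighter tails, the estimated gap grows in expectation only through rare and very large jumps. A concave potential discounts these jumps.

\begin{proof}[Proof of (iii)]
Fix $\gamma\in(0,1)$ and let $T$ be large. Constants may now depend on $F$, $\nu$ and $\gamma$. Put
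\[
d\coloneqq T^{\nu/(2\nu-2)},\qquad X_t\coloneqq\hL_{t,2}-\hL_{t,1},\qquad Z_t\coloneqq d+(X_t)_+,\qquad\varepsilon\coloneqq(\gamma/8)^{1/(1-\gamma)}.
\]
Fix $t\leq T$ and write $w=w_{t,2}$. With probability $w$, the gap $X_t$ increases by $G_t$, which has mean $1/w$. By Jensen's inequality, this contributes to $\E_t[Z_{t+1}^\gamma-Z_t^\gamma]$ at most
\[
w\bigl((Z_t+1/w)^\gamma-Z_t^\gamma\bigr)\leq\min\{\gamma Z_t^{\gamma-1},\,w^{1-\gamma}\}.
\]
Otherwise $X_t$ decreases by at least $1/2$. This contribution is never positive. If $X_t\geq1/2$, then $w\leq1/2$ and the contribution is at most $-\gamma Z_t^{\gamma-1}/4$.

\begin{description}
\item[(Case $wZ_t\leq\varepsilon$)] For large $T$ we have $w\leq\varepsilon/d<\Pr(r-r'>1/2)$, which forces $X_t\geq1/2$. Also $w^{1-\gamma}\leq\gamma Z_t^{\gamma-1}/8$. The drift is thus at most $-\gamma Z_t^{\gamma-1}/8$.

\item[(Case $wZ_t>\varepsilon$)] If $X_t\geq d$, then
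\[
\varepsilon<wZ_t\lesssim X_t(\sqrt T/X_t)^\nu=(d/X_t)^{\nu-1}.
\]
Hence $Z_t\lesssim d$ whether or not $X_t\geq d$. It follows that $Z_t^{\gamma-1}\leq wZ_t^\gamma/\varepsilon\lesssim wd^\gamma$.
\end{description}
In both cases, for a constant $\kappa$,
\[
\E_t[Z_{t+1}^\gamma-Z_t^\gamma]\leq-\frac\gamma8Z_t^{\gamma-1}+\kappa d^\gamma w_{t,2}.
\]
Let $\zeta$ be the first $t$ with $Z_t>T$ or $t=T+1$. Summing up to $\zeta$ gives
\[
\E\Bigl[Z_\zeta^\gamma+\frac\gamma8\sum_{t<\zeta}Z_t^{\gamma-1}\Bigr]\leq d^\gamma\bigl(1+\kappa\,\E N_2(T)\bigr).
\]
The variable in brackets is always at least $\gamma T^\gamma/8$. Thus $\E N_2(T)\gtrsim(T/d)^\gamma$ for large $T$. Since $T/d=T^{(\nu-2)/(2\nu-2)}$ and $\gamma<1$ was arbitrary, the claim follows.
\end{proof}

\section{Failure of the Self-Bounding Inequality}\label{sec:fail}
We construct an environment that keeps arms $2$ and $3$ nearly tied and far behind arm $1$. They are then rarely played, but the stability term stays of order $1/\sqrt t$.

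\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Put $c\coloneqq T^{1/10}$, $n\coloneqq\lceil T^{1/4}\rceil$ and $t_0\coloneqq\lceil T^{4/5}\rceil$. For $t\geq t_0$ define
\[
Z_{t,1}\coloneqq\hL_{t,1},\qquad Z_{t,i}\coloneqq\hL_{t,i}-c(\sqrt t-\sqrt{t_0})\quad(i=2,3),\qquad W_t\coloneqq\sum_{i=1}^3\bigl(\max_jZ_{t,j}-Z_{t,i}\bigr).
\]
Call a round $t\in[t_0,T]$ \emph{active} if $W_s\leq2n+1$ for all $s\in[t_0,t]$. In an active round the environment picks $J_t\in\argmin_iZ_{t,i}$ and sets $\ell_t=e_{J_t}$. In all other rounds $\ell_t=0$.

Since $n=o(\sqrt{t_0})$, uniformly over active rounds we have
\begin{equation}\label{eq:active}
\lambda_{t,i}-\lambda_{t,1}=c\bigl(1-\sqrt{t_0/t}\bigr)+o(1)\qquad(i=2,3).
\end{equation}
By Lemma~\ref{lem:compare}, all three arms then have $w_{t,i}\gtrsim c^{-2}$. If also $t\geq4t_0$, then $w_{t,2}\asymp w_{t,3}\asymp c^{-2}$.

\emph{The environment stays active.} Call an active round a \emph{hit} if $A_t=J_t$. Let $\mathcal E$ be the event that every $n$ consecutive active rounds contain a hit, and that $G_t\leq n$ in every active round. Then
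\[
\Pr(\mathcal E^c)\leq2Te^{-\Omega(n/c^2)}=e^{-\Omega(T^{1/20})}.
\]
We claim that on $\mathcal E$ we have $W_t\leq2n+1$ for all $t\in[t_0,T+1]$. Initially $W_{t_0}=0$. Each round first updates $\hL$ and then moves the offset $c(\sqrt t-\sqrt{t_0})$. Any $n$ moves of the offset increase $W$ by at most $2nc/\sqrt{t_0}\leq1$ in total. A hit raises the smallest coordinate of $Z$ by $G_t\in[1,n]$. If this does not change the maximum, then $W$ drops by at least $1$. If it does, then the other two coordinates are within $n$ of the new maximum. By induction, $W\leq2n$ right after each hit, and the claim follows.

For $t\geq4t_0$ and $i\neq1$ we thus have $\E w_{t,i}\lesssim c^{-2}$. Hence
\[
\sum_{t=1}^T\sum_{i\neq1}\sqrt{\E w_{t,i}/t}\lesssim\sqrt{t_0}+\sqrt T/c\lesssim T^{2/5}.
\]

\emph{The final potential is small.} We apply Lemma~\ref{lem:id} to $F$ with $*=1$. Since $\Pi_t\geq0$,
\begin{equation}\label{eq:lower}
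\E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,1})\geq\E\sum_{t=1}^TB_t-\E P_T(\hL_{T+1}).
\end{equation}
On $\mathcal E$ we have $\hL_{T+1,i}-\hL_{T+1,1}\geq c\sqrt T/2$ for $i=2,3$, and therefore
\[
P_T(\hL_{T+1})\leq2\sqrt T\,\E(r-r'-c/2)_+\lesssim\sqrt T/c.
\]
In general $P_T(\hL_{T+1})\lesssim\sqrt T+\hL_{T+1,1}$. Losses occur only in active rounds, so $\E\hL_{T+1,1}^2\lesssim T^2c^2$ by \eqref{eq:moments}. The Cauchy--Schwarz inequality gives $\E[\sqrt T+\hL_{T+1,1};\mathcal E^c]=o(1)$. Thus $\E P_T(\hL_{T+1})\lesssim T^{2/5}$.

\emph{The stability term is large.} Consider an active round $t\geq4t_0$ with $J_t=i$, where $\{i,j\}=\{2,3\}$. In the notation of Section~\ref{sec:bounds},
\[
Y_i=\max\{r_1+\lambda_{t,i}-\lambda_{t,1},\ r_j+\lambda_{t,i}-\lambda_{t,j}\}.
\]
By \eqref{eq:active}, we have $|Y_i|\leq2$ whenever $r_1\leq-c-1$ and $|r_j|\leq1$. The left tail has index two, so this event has probability $\gtrsim c^{-2}$. The density is bounded below on $[-2,3]$, and hence
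\[
\phi_i(\lambda_t)-\phi_i(\lambda_t+se_i)\gtrsim s/c^2\qquad(0\leq s\leq1).
\]
Write $w=w_{t,i}\asymp c^{-2}$. By Lemma~\ref{lem:geo}, we have $\hl_{t,i}\geq1/(2w)$ with conditional probability at least $w/2$. Since $1/(2w)\leq\sqrt t$ for large $T$,
\[
\E_tB_t\gtrsim w\int_0^{1/(2w)}\frac u{c^2\sqrt t}\,du=\frac1{8wc^2\sqrt t}\gtrsim\frac1{\sqrt T}.
\]

It remains to count these rounds. By unbiasedness, the expected number of active rounds with $J_t=k$ equals $\E\hL_{T+1,k}$. On $\mathcal E$ we have $\hL_{T+1,1}\leq\hL_{T+1,2}$, so $\E\hL_{T+1,1}\leq\E\hL_{T+1,2}+o(1)$. At most $T/2+o(1)$ active rounds therefore have $J_t=1$ in expectation. This leaves at least $T/3$ active rounds with $t\geq4t_0$ and $J_t\neq1$ in expectation. Thus $\E\sum_tB_t\gtrsim\sqrt T$, and \eqref{eq:lower} finishes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}
We showed that FTPL with symmetric noise of tail index two has optimal-order regret in both adversarial and stochastic bandits, for any number of arms. Among normal-gamma perturbations, two degrees of freedom is the only choice with this property. The algorithm also shows that a best-of-both-worlds guarantee can hold when the self-bounding inequality does not.

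Two questions remain. First, Theorem~\ref{thm:main} is linear in the corruption level $C$. Tsallis-INF attains a square-root dependence when regret is measured on the corrupted losses. Theorem~\ref{thm:fail} rules out the usual proof of such a bound for symmetric noise, but it does not rule out the bound. Second, Corollary~\ref{cor} does not cover laws whose left tail has index two while the right tail is lighter.

\appendix
\section{Additional Facts and Inequalities}
We collect three elementary estimates. The first concerns the resampling weights.

\begin{lemma}\label{lem:geo}
Let $0<w\leq1$, and let $G$ be geometric on $\{1,2,\dots\}$ with mean $1/w$, or let $G=1/w$. Then $\E G^k\leq k!/w^k$ for all integers $k\geq1$, and $\Pr(G\geq1/(2w))\geq1/2$.
\end{lemma}
\begin{proof}
Both claims are clear for $G=1/w$. In the geometric case,
\[
\E G^k\leq\E[G(G+1)\cdots(G+k-1)]=k!/w^k.
\]
Each value of $G$ has probability at most $w$, so $\Pr(G<1/(2w))\leq1/2$.
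\end{proof}

The other two are used for the exponential-weights shadow.

\begin{lemma}\label{lem:soft}
For $\pi\in[0,1]$ and $y\geq0$,
\[
\mathcal R(\pi,y)\coloneqq\log(1-\pi+\pi e^{-y})+\pi y\leq\min\bigl\{\pi y,\ \pi y^2/2,\ (1-\pi)(e^y-1-y)\bigr\}.
\]
\end{lemma}
\begin{proof}
The logarithm is nonpositive, which gives the first bound. The second follows from $\log(1+u)\leq u$ and $e^{-y}-1+y\leq y^2/2$. For the third, write
\[
\mathcal R(\pi,y)=\log\bigl(1+(1-\pi)(e^y-1)\bigr)-(1-\pi)y
\]
and use $\log(1+u)\leq u$ again.
\end{proof}

\begin{lemma}\label{lem:sum}
For $y\geq1$ and $0<\Delta\leq1$,
\[
\sum_{t=1}^\infty\ \max_{0\leq\pi\leq1}\Bigl(\frac{y\pi^{2/3}}{\sqrt t}-\frac{\Delta\pi}2\Bigr)\leq\frac{14y^2}\Delta.
\]
\end{lemma}
\begin{proof}
The $t$th term is at most $y/\sqrt t$. The expression in parentheses is positive only if $\pi^{1/3}<2y/(\Delta\sqrt t)$, so the term is also at most $4y^3/(\Delta^2t^{3/2})$. Put $m\coloneqq y^2/\Delta^2\geq1$. We use the first bound for $t\leq m$ and the second for $t>m$. Since $\sum_{t\leq m}t^{-1/2}\leq2\sqrt m$ and $\sum_{t>m}t^{-3/2}\leq3/\sqrt m$, the total is at most $2y^2/\Delta+12y^2/\Delta$.
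\end{proof}

\end{document}
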